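# Tight Query Bounds for Games with Diversified Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed strategy over $n$ actions is *$\epsilon$-diversified* if no action has probability above $1/(\epsilon n)$. Balcan, Blum and Chen studied the minimax value of a game under this constraint. We ask how many payoffs must be read to estimate that value within $\pm\gamma$. If the two players are $\epsilon$- and $\delta$-diversified and the game is large, the answer is $(1/\epsilon+1/\delta)/\gamma^4$ up to logarithmic factors. The main contribution is the lower bound, which holds for all adaptive randomized algorithms, already at $\epsilon=\delta=1/2$. Estimating the value is thus quadratically more expensive than evaluating a given pair of strategies. In two-player general-sum games, we show that estimating the optimal diversified social cost takes $1/(\epsilon\delta\gamma^4)$ queries, again up to logarithmic factors. We also reduce the accuracy dependence of the best known query bound for weak smooth Nash equilibria from $\gamma^{-6}$ to $\gamma^{-4}$, and prove that this exponent is optimal.

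## KEYWORDS

Game theory; diversified strategies; query complexity; sublinear algorithms; adaptive lower bounds

## 1 INTRODUCTION

A cook can judge a pot of soup from one spoonful, provided that the pot has been stirred. Something similar should hold for a game whose players are obliged to spread their bets. No single action matters much, so a small sample of payoffs ought to reveal what the game is worth. We determine how large that sample must be.

For example, suppose that a network operator has $n$ configurations and faces $m$ kinds of attack. Learning the loss $M(i,j)\in[0,1]$ of one configuration against one attack takes a costly simulation. The operator cannot rely on a few configurations, since they may leak, and the attacker cannot rely on a few attacks, since they may be patched. Following Balcan, Blum and Chen [3], we cap the probability of each row at $1/(\epsilon n)$. We likewise cap each column at $1/(\delta m)$, and write $v_{\epsilon,\delta}$ for the resulting minimax value. The value $v_\epsilon$ of [3] is the case $\delta=1/m$.

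How many entries determine $v_{\epsilon,\delta}$ within $\pm\gamma$? If optimal strategies were handed to us, $O(1/\gamma^2)$ samples would evaluate them. An unconstrained game needs many more, because one decisive action can be hidden among the rest. Diversification removes that obstacle, so one might hope that about $1/\gamma^2$ entries suffice for fixed $\epsilon$ and $\delta$. We show that the right exponent is 4. Define the effective numbers of actions

$$n^*=\min\Big\{n,\frac1{\epsilon\gamma^2}\Big\},\qquad m^*=\min\Big\{m,\frac1{\delta\gamma^2}\Big\}.$$

For all $\epsilon,\delta\le1/2$ and $n,m\ge1/\gamma^2$, Theorems 2.2 and 2.8 show that the query complexity is

$$\tilde\Theta\Big(\frac{n^*+m^*}{\gamma^2}\Big),$$

where the tilde hides powers of $\log\frac1{\epsilon\delta\gamma}$. For large games this is $\tilde\Theta((1/\epsilon+1/\delta)/\gamma^4)$.

In our hard game the actions form a chain of layers, and every action carries a hidden vector. The value depends on whether the two ends of the chain point in the same direction. Learning one vector takes about $1/\gamma^2$ entries, each involving a different action whose vector is already known. Intuitively, then, about $1/\gamma^2$ vectors must be learned in each layer. An adaptive algorithm might try to do better by following only the most informative actions. To rule this out, we first use reflections in three dimensions to reduce to a chain whose ends carry almost no signal. We then apply a martingale inequality that turns the remaining question into a count of paths and cycles.

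We next consider two-player general-sum games. Estimating the optimal social cost of diversified play in a large game takes $\tilde\Theta(1/(\epsilon\delta\gamma^4))$ queries, so here the two diversification costs multiply. The same sample yields a pair of strategies from which neither player gains more than $\gamma$ by a diversified deviation. For this task too, the exponent 4 is optimal.

### 1.1 Related Work

Balcan, Blum and Chen [3] give regret bounds for diversified play, and study large games through best-response oracles and communication. The closest work on payoff queries is by Daskalakis, Golowich, Haghtalab and Shetty [7], who call diversified strategies *smooth*. For two players with $\epsilon=\delta$, their Theorem 4.1 finds a weak smooth equilibrium with $\tilde O(\epsilon^{-3}\gamma^{-6})$ queries. We obtain $\tilde O(\epsilon^{-2}\gamma^{-4})$. Their query lower bound concerns the number of players. For the value at fixed $\epsilon$ and $\delta$, we know of no earlier lower bound beyond the $\Omega(\gamma^{-2})$ needed to estimate a mean. Verification of given smooth strategies is studied in [5].

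Our zero-sum algorithm combines known ideas: subsampling of dense problems [2, 7], and the randomized play of Grigoriadis and Khachiyan [9] (see also [6]).

For a *fixed* set of noisy pairwise observations, the decay of information along paths is captured by information percolation [1, 10]. Our observations are chosen adaptively. Lemma 2.3 is a relative of the Fourier growth bounds for decision trees [14, 15], and it adopts the martingale viewpoint of [8]. It counts only those monomials of a given polynomial that fit on one branch of the tree. Extracting signs from unit vectors by a reflection is an idea of Wolff [16]. Counting the queries that land in a hidden set, as we do in Theorem 3.4, is familiar from planted clique [11].

## 2 ZERO-SUM GAMES

Let $M\in[0,1]^{n\times m}$ be the loss matrix of the row player, and write $M(P,Q)=P^TMQ$. Let $\mathcal P_\epsilon$ and $\mathcal Q_\delta$ be the sets of diversified distributions on the rows and columns of the matrix at hand. Then

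$$v_{\epsilon,\delta}(M)=\min_{P\in\mathcal P_\epsilon}\max_{Q\in\mathcal Q_\delta}M(P,Q)=\max_{Q\in\mathcal Q_\delta}\min_{P\in\mathcal P_\epsilon}M(P,Q).$$

Throughout, $\epsilon\in[\frac1n,\frac12]$, $\delta\in[\frac1m,\frac12]$ and $\gamma\in(0,\frac1{10}]$. We put $\ell=\ln\frac{100}{\epsilon\delta}$ and $\Lambda=\ln\frac1{\epsilon\delta\gamma}$, and $C$ denotes a sufficiently large absolute constant.

An algorithm *estimates* a quantity if, on every input, its output is within $\gamma$ of that quantity with probability at least $2/3$. Its cost is the worst-case number of entries it reads. It may be adaptive and use unlimited computation.

We will use the standard formula [12] for the best diversified response to a loss vector $z\in[0,1]^k$:

$$\phi(z):=\min_{P\in\mathcal P_\epsilon}\langle P,z\rangle=\max_{\tau\in[0,1]}\Big[\tau-\frac1{\epsilon k}\sum_i(\tau-z_i)_+\Big].\tag{1}$$

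The maximum is attained at the $\lceil\epsilon k\rceil$-th smallest entry of $z$.

### 2.1 Sampling and Multiplicative Weights

We first show that about $1/(\epsilon\gamma^2)$ random rows can stand in for all of them.

**Lemma 2.1.** *Let $M'$ consist of $k\ge\ell/\epsilon$ independent uniformly random rows of $M$. With probability at least $0.97$,*
$$|v_{\epsilon,\delta}(M')-v_{\epsilon,\delta}(M)|\le12\sqrt{\ell/(\epsilon k)}.$$

*Proof.* Write $v,v'$ for the two values, $i_1,\dots,i_k$ for the sampled rows, and $\sigma^2=1/(\epsilon k)$. Let $P^*,Q^*$ be optimal for $M$.

Let $\tau$ be the maximizer specified after (1) for $z=MQ^*$. Then
$$v'\ge\tau-\frac1{\epsilon k}\sum_r(\tau-z_{i_r})_+.$$
The right side has mean $v$. Its variance is at most $\sigma^2$, since at most an $\epsilon$ fraction of the rows have $z_i<\tau$. So $v'\ge v-10\sigma$ with probability at least $0.99$.

For the other direction, give the $r$-th sampled row the weight $p_r=nP^*(i_r)/k\le\sigma^2$. The total weight $S$ has mean 1 and variance at most $\sigma^2$, so $|S-1|\le10\sigma$ with probability at least $0.99$. Adding or removing weight $|S-1|$ turns $p$ into a diversified strategy $P'$ for $M'$.

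Let $Z_j=\sum_rp_rM(i_r,j)-M(P^*,j)$ and $\lambda=\sqrt\ell/\sigma$, so that $\lambda\sigma^2\le1$. The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives $\mathbf Ee^{\lambda Z_j}\le e^{\lambda^2\sigma^2}$. By Jensen's and Markov's inequalities, with probability at least $0.99$,
$$\max_{Q\in\mathcal Q_\delta}\langle Q,Z\rangle\le\frac1\lambda\ln\Big(\frac1{\delta m}\sum_je^{\lambda Z_j}\Big)\le\frac\ell\lambda+\lambda\sigma^2=2\sigma\sqrt\ell.$$
On these events, $P'$ shows that $v'\le v+10\sigma+2\sigma\sqrt\ell$. □

**Algorithm 1** Estimating the diversified value

1. Let $k=\lceil C\ell/(\epsilon\gamma^2)\rceil$. If $n>k$, replace the rows by $k$ independent random rows. Do the same for the columns, with $\delta$ in place of $\epsilon$. Call the result $M'$.
2. For $t=1,\dots,T=\lceil C\ell/\gamma^2\rceil$:
   - Draw $i_t\sim P_t$ and $j_t\sim Q_t$ independently, where $P_1,Q_1$ are uniform.
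   - Read row $i_t$ and column $j_t$ of $M'$.
   - Update $P_t$ and $Q_t$ by projected multiplicative weights [3, Algorithm 1], with rate $\sqrt{\ell/T}$ and losses $M'(\cdot,j_t)$ and $1-M'(i_t,\cdot)$.
3. Output $\frac1T\sum_tM'(i_t,j_t)$.

**Theorem 2.2.** *Algorithm 1 estimates $v_{\epsilon,\delta}$ with $O(\ell^2(n^*+m^*)/\gamma^2)$ queries.*

*Proof.* Each round reads $O(\ell(n^*+m^*))$ entries. Apply Lemma 2.1 to the rows and then, symmetrically, to the columns. With probability at least $0.94$, the value $v'$ of $M'$ is within $\gamma/2$ of $v_{\epsilon,\delta}(M)$.

Let $P^*$ be optimal for $M'$. Theorem 2.2 of [3] states that the update with rate $\beta\le1/2$ stays in $\mathcal P_\epsilon$, and that its total loss is at most $1+\beta$ times that of any $P\in\mathcal P_\epsilon$, plus $\ln(1/\epsilon)/\beta$. Hence
$$\sum_tM'(P_t,j_t)\le\sum_tM'(P^*,j_t)+2\sqrt{\ell T}.$$
The quantities $M'(i_t,j_t)-M'(P_t,j_t)+M'(P^*,j_t)-M'(P^*,Q_t)$ are martingale differences bounded by 2, and $M'(P^*,Q_t)\le v'$. By Chebyshev's inequality, the output is at most $v'+(2\sqrt\ell+20)/\sqrt T\le v'+\gamma/2$ with probability at least $0.99$. The column player's regret gives the symmetric bound from below. □

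### 2.2 What can adaptive queries detect?

Let $\chi_1,\dots,\chi_N$, with $N\ge2$, be independent two-valued random variables with mean zero and $|\chi_e|\le2$. A decision tree reads them one at a time, without repetition. Let $G$ be the set of indices it has read when it halts. Write $\chi_F=\prod_{e\in F}\chi_e$ and
$$\kappa=32\ln N.$$

If $G$ were fixed, the monomials $\chi_F$ with $F\subseteq G$ would be orthogonal. The next lemma shows that adaptivity costs only a factor $\kappa$ per degree.

**Lemma 2.3.** *For any real coefficients $c_F$ indexed by the $k$-element subsets of $[N]$,*
$$\mathbf E\Big|\sum_{F\subseteq G}c_F\chi_F\Big|\le\sqrt2\,\kappa^k\max_G\Big(\sum_{F\subseteq G}c_F^2\Big)^{1/2},$$
*where the maximum is over the leaves of the tree.*

*Proof.* Let $e_t$ be the $t$-th index read and $G_t=\{e_1,\dots,e_t\}$. We keep $G_t$ constant after the tree halts. A *system of degree $k$* assigns to each $k$-set $F$ a coefficient $c_F$ and a weight $a_F\in\{0\}\cup[2^{-N},2]$ with $c_F^2\le a_F$. Define
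$$f_t=\sum_{F\subseteq G_t}c_F\chi_F,\qquad a_t=\sum_{F\subseteq G_t}a_F,\qquad\rho=\max_t\frac{|f_t|}{\sqrt{a_t}},$$
with $0/0=0$. Let $p=\ln(2N(N+1))$, so $2\le p\le4\ln N$. We prove by induction that $\|\rho\|_p\le\kappa^k$ for every system of degree $k$. The case $k=0$ is immediate.

Let $k\ge1$. For each index $e$, form the system of degree $k-1$ that assigns $(c_{F\cup\{e\}},a_{F\cup\{e\}})$ to each $F\not\ni e$, and $(0,0)$ to the other sets. Denote its quantities by $f_t^e,a_t^e,\rho^e$, and let $\rho^*=\max_e\rho^e$. By induction, $\|\rho^*\|_p\le N^{1/p}\kappa^{k-1}$. Since
$$f_t-f_{t-1}=\chi_{e_t}f_{t-1}^{e_t}\quad\text{and}\quad a_t-a_{t-1}=a_{t-1}^{e_t},$$
we have $(f_t-f_{t-1})^2\le4(\rho^*)^2(a_t-a_{t-1})$.

The sequence $a_t$ is nondecreasing, and $a_t$ is known before $\chi_{e_t}$ is read. So for each integer $j$,
$$f_t^{(j)}=\sum_{s\le t}\mathbf 1[a_s\le2^j]\,(f_s-f_{s-1})$$
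is a martingale whose squared increments sum to at most $4(\rho^*)^22^j$. For $p\ge2$, Burkholder's inequality [4] and Doob's inequality bound the $L^p$ norm of the running maximum of a martingale started at 0 by $p$ times the $L^p$ norm of the square root of this sum. Thus
$$\big\|\max_t|f_t^{(j)}|\big\|_p\le2p\,2^{j/2}\|\rho^*\|_p.$$

If $a_t>0$, then $2^{j-1}<a_t\le2^j$ for one of the $2N+2$ integers $j\in[-N,N+1]$, and $f_t=f_t^{(j)}$ for that $j$. Therefore
$$\|\rho\|_p\le(2N+2)^{1/p}\cdot2\sqrt2\,p\cdot N^{1/p}\kappa^{k-1}\le8p\,\kappa^{k-1}\le\kappa^k,$$
which completes the induction.

To deduce the lemma, scale so that its maximum equals 1 (if it is 0 there is nothing to prove). Set $c_F=0$ for every $F$ contained in no leaf, and take $a_F=c_F^2+2^{-N}$. Then $a_t\le2$ always, so $|f_t|\le\sqrt2\,\rho$. □

Now suppose that some of the indices are the edges of a loopless multigraph, with real weights $w_e$. Write $w_F=\prod_{e\in F}w_e$. Let $W(G)$ be the symmetric matrix whose $(u,v)$ entry is the sum of $w_e^2$ over the edges $e\in G$ joining $u$ and $v$.

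**Lemma 2.4.** *Suppose that $W(G)$ has Frobenius norm at most $1/(12\kappa^2)$ at every leaf. Let $\mathcal F$ be either*

*(a) the family of edge sets whose odd-degree vertices are exactly two given vertices, or*

*(b) the family of nonempty edge sets in which all degrees are even.*

*If every member of $\mathcal F$ has at least $k_0$ edges, then*
$$\mathbf E\Big|\sum_{F\in\mathcal F,\,F\subseteq G}w_F\chi_F\Big|\le3\cdot2^{-k_0}.$$

*Proof.* Fix a leaf, and give each edge of $G$ the weight $4\kappa^2w_e^2$. The weighted adjacency matrix $U=4\kappa^2W(G)$ has Frobenius norm at most $1/3$. Weigh paths and cycles by the products of their edge weights. The paths between two given vertices $u,v$ then have total weight at most $\sum_{k\ge1}(U^k)_{uv}\le1/2$. The cycles, including those of length two, have total weight at most $\sum_{k\ge2}\operatorname{tr}U^k\le1/6$.

A set of type (b) is an edge-disjoint union of cycles. A set of type (a) is an edge-disjoint union of one path and some cycles. Hence
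$$\sum_{F\in\mathcal F,\,F\subseteq G}(4\kappa^2)^{|F|}w_F^2\le\max\{\tfrac12e^{1/6},\,e^{1/6}-1\}\le1.$$
By Lemma 2.3, the sets of size $k$ contribute at most $\sqrt2\cdot2^{-k}$ to the expectation. Sum over $k\ge k_0$. □

### 2.3 A Matching Lower Bound

Assume $n,m\ge1/\gamma^2$, and set
$$d=\Big\lfloor\frac1{10\gamma^2}\Big\rfloor,\qquad K=\max\Big\{1,\Big\lfloor\min\Big(\frac1{4\epsilon},\gamma^2n\Big)\Big\rfloor\Big\},\qquad N=2Kd^2,$$
$$L=\lceil5\ln N\rceil,\qquad\Delta=10\sqrt{\frac{\ln N}d},\qquad\theta=800L(L+1)\Delta,\qquad q_0=\lfloor(6\kappa\theta)^{-4}\rfloor.$$
Note that $K\ge\gamma^2n^*/8$, $\ln N\le4\Lambda$ and $\Delta\ge30\gamma$. Until Theorem 2.8 we assume
$$6\kappa\theta\le1/4.\tag{2}$$
This implies $\theta\le1/2$, $q_0\ge256$ and $d\ge10^6$.

**The game.** Fix unit vectors $a,b\in\mathbb R^3$. We build a random matrix with $Kd$ rows and $d$ columns from the following independent choices.

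- Row $i$ gets a uniform layer $r_i\in\{1,\dots,L\}$ and a uniform unit vector $x_i\in\mathbb R^3$. It is *live* ($\xi_i=1$) with probability $1/K$, and otherwise $\xi_i=0$.
- Column $j$ gets a uniform layer $c_j\in\{0,\dots,L\}$ and a uniform unit vector $y_j\in\mathbb R^3$.

Given these choices, draw $N$ independent signs $A_{ij},H_{ij}\in\{\pm1\}$ with means
$$\bar A_{ij}=\theta\,\xi_i\langle x_i,y_j\rangle\big(\mathbf 1[c_j=r_i]-\mathbf 1[c_j=r_i-1]\big),$$
$$\bar H_{ij}=\frac\theta{12L}\big(\langle a,y_j\rangle\mathbf 1[c_j=0]-\langle b,y_j\rangle\mathbf 1[c_j=L]\big).$$
So $A$ links consecutive layers, and $H$ ties the ends of the chain to $a$ and $b$. Put
$$M(i,j)=\tfrac12+\tfrac14(A_{ij}+H_{ij}).$$

Finally, copy the rows and columns as evenly as possible to obtain an $n\times m$ matrix. The copies give no extra information. We therefore regard queries as made to the small matrix, without repetition, and we let a query reveal both $A_{ij}$ and $H_{ij}$.

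The first lemma says that the value distinguishes $b=a$ from $b=-a$.

**Lemma 2.5.** *Each of the following holds with probability at least $0.99$.*

*(a) If $b=a$, some $P\in\mathcal P_\epsilon$ has $M(P,j)\le\frac12+\Delta$ for all columns $j$.*

*(b) If $b=-a$, some $Q\in\mathcal Q_\delta$ has $M(i,Q)\ge\frac12+2\Delta$ for all rows $i$.*

*Proof.* Let $\omega(x)=1+\langle x,a\rangle/4\in[\frac34,\frac54]$. A uniform unit vector $x$ satisfies $\mathbf E\,\omega(x)=1$ and $\mathbf E\,\omega(x)x=a/12$.

For (a), take $P(i)\propto\xi_i\omega(x_i)$. Except with probability $e^{-d/8}$, at least $d/2$ rows are live. Condition on the live set and on $c_j,y_j$. For live $i$, the variables $\omega(x_i)(A_{ij}+H_{ij})$ are independent, lie in $[-\frac52,\frac52]$, and have mean
$$\frac{\theta\langle a,y_j\rangle}{12L}\big(\mathbf 1[c_j\ge1]-\mathbf 1[c_j\le L-1]+\mathbf 1[c_j=0]-\mathbf 1[c_j=L]\big)=0.$$
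By Hoeffding's inequality, their average exceeds $\Delta$ with probability at most $e^{-d\Delta^2/25}=N^{-4}$. Otherwise $M(P,j)\le\frac12+\Delta/3$. Take a union bound over $j$.

For (b), take $Q(j)\propto\omega(y_j)$ and condition on $r_i,x_i,\xi_i$. The two terms of $\bar A_{ij}$ cancel on average. So the independent variables $\omega(y_j)(A_{ij}+H_{ij})$ have mean $\theta/(72L(L+1))\ge11\Delta$. Except with probability $N^{-4}$, their average is at least $10\Delta$, and then $M(i,Q)\ge\frac12+2\Delta$. Take a union bound over $i$.

It remains to check diversification. Since $n\ge10Kd$ and $m\ge10d$, every action has at least $10/11$ of the average number of copies. Spread its probability evenly over them. Each column then gets at most $\frac53\cdot\frac{11}{10m}<\frac2m$. Each row gets less than $2/n$ if $K=1$, and less than $4K/n\le1/(\epsilon n)$ if $K>1$. □

Given an algorithm that answers "low" or "high", define its *stopped version* as follows. If the algorithm is about to make its $(q_0+1)$-th query to a live row, it is halted and answers "low".

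We cannot compare the game directly with pure noise, because the ends of the chain are easy to detect. Instead, we move from $b=-a$ to $b=a$ in many steps, each of which involves only a tiny component of the end vectors.

**Lemma 2.6.** *The probabilities that a stopped algorithm answers "high" when $b=a$ and when $b=-a$ differ by at most $0.01$.*

*Proof.* Applying one orthogonal map to $a$, $b$ and all hidden vectors preserves the means $\bar A$ and $\bar H$. So the probability of answering "high" is a function $g(\langle a,b\rangle)$.

Let $J=\lceil36N\kappa^2\rceil$ and $\eta^2=1/J$. We show that
$$|g(u+\eta^2)-g(u-\eta^2)|\le4^{-L}\qquad\text{whenever }|u|\le1-\eta^2.\tag{3}$$
Summing $J$ such steps gives $|g(1)-g(-1)|\le J4^{-L}\le0.01$.

Choose $a',b'\in\mathbb R^2$ of length $\sqrt{1-\eta^2}$ with $\langle a',b'\rangle=u$. The two cases in (3) are realized by $a=(a',\eta)$ and $b=(b',\pm\eta)$. Condition on the algorithm's coins, the layers, the live set, and the first two coordinates of every hidden vector. The signs $\sigma_v$ of the third coordinates remain independent and uniform. The stopped algorithm is now a decision tree on the $N$ signs in $A$ and $H$.

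Form a multigraph whose vertices are the rows, the columns, a source and a sink. Its edges are as follows.

- $A_{ij}$ joins $i$ to $j$ if $i$ is live and $c_j\in\{r_i-1,r_i\}$.
- $H_{ij}$ joins $j$ to the source if $c_j=0$, and to the sink if $c_j=L$.

The source and sink are at distance at least $2L+2$. Give the source the sign $1$, and give the sink the sign $\pm1$ according to the case.

The variable $z_e$ on an edge $e=vv'$ has mean $\mu_e+w_e\sigma_v\sigma_{v'}$, where $\mu_e$ and $w_e$ are the same in both cases. Here $|\mu_e|\le\frac12$, with $|w_e|\le\theta$ for edges from $A$ and $|w_e|\le\eta$ for edges from $H$. Variables that are not edges have mean $\mu_e=0$.

Let $\nu$ be the product distribution with means $\mu_e$, and put $\chi_e=z_e/(1+\mu_ez_e)$. Under $\nu$, these variables are independent, have mean zero, and satisfy $|\chi_e|\le2$. The probability of a leaf, divided by its probability under $\nu$, is
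$$Z_\pm=\mathbf E_\sigma\prod_{e=vv'\in G}(1+w_e\sigma_v\sigma_{v'}\chi_e).$$
Expand the product. An edge set survives the expectation only if it has even degree at every row and column. Its term differs between the cases only if it has odd degree at the sink, and hence also at the source. The total variation distance between the two distributions on leaves is therefore
$$\tfrac12\mathbf E_\nu|Z_+-Z_-|=\mathbf E_\nu\Big|\sum_{F\in\mathcal F,\,F\subseteq G}w_F\chi_F\Big|,$$
where $\mathcal F$ is the family in Lemma 2.4(a) for the source and sink.

Every leaf contains at most $q_0$ edges from $A$, no two of them parallel, and at most $N$ edges from $H$. So the Frobenius norm of $W(G)$ is at most
$$\sqrt{2q_0}\,\theta^2+\sqrt2\,N\eta^2\le\frac{2\sqrt2}{36\kappa^2}<\frac1{12\kappa^2}.$$
Lemma 2.4 bounds the distance by $3\cdot2^{-2L-2}\le4^{-L}$. Averaging over the conditioning proves (3). □

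The dependence on $\epsilon$ comes from the difficulty of finding live rows.

**Lemma 2.7.** *For any $a,b$, an algorithm with at most $q$ queries makes in expectation at most $1+24\theta^2d(\ln N)\,q/K$ queries to live rows.*

*Proof.* Condition on the coins, the layers, the hidden vectors and $H$. Let $B_{ij}\in[-\theta,\theta]$ be the mean that $A_{ij}$ has if row $i$ is live. At any moment, let $R_i=\prod_j(1+A_{ij}B_{ij})$, where the product is over the entries read so far in row $i$. By Bayes' rule, row $i$ is live with conditional probability $R_i/(R_i+K-1)$.

Call a query to row $i$ *blind* if $R_i\le3$ just before it is made. The expected number of blind queries to live rows is at most $3q/K$.

Let $h=\lfloor1/(8\theta^2\ln N)\rfloor$, and suppose that row $i$ is live. We have $\ln R_i\le\sum_jA_{ij}B_{ij}$. Given the past, each new term has mean at most $\theta^2$ and lies in an interval of length at most $2\theta$. Since $h\theta^2\le1/2$, the maximal Azuma–Hoeffding inequality shows that the sum exceeds 1 within its first $h$ terms with probability at most $1/N$.

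Outside this event, the first $h+1$ queries to the row are blind. The row has only $d$ entries, so at least a $1/(8\theta^2d\ln N)$ fraction of its queries are blind. The exceptional rows account for at most $Kd\cdot d/N\le1$ queries in expectation. □

Given a threshold $v_0$, call a matrix *low* if some $P\in\mathcal P_\epsilon$ has $M(P,j)\le v_0-3\gamma$ for all $j$. Call it *high* if some $Q\in\mathcal Q_\delta$ has $M(i,Q)\ge v_0+3\gamma$ for all $i$.

**Theorem 2.8.** *Let $n,m\ge1/\gamma^2$. There is a threshold for which distinguishing low from high matrices with success probability $0.65$ requires*
$$\Omega\Big(\frac{n^*+m^*}{\gamma^2\Lambda^{20}}\Big)$$
*queries. The same bound therefore holds for estimating $v_{\epsilon,\delta}$.*

*Proof.* Replacing $M$ by $1-M^T$ exchanges the players, so it suffices to prove the bound with $n^*$ alone. Suppose that the algorithm makes at most $q$ queries.

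First assume (2), and take $v_0=\frac12+\frac32\Delta$. By Lemma 2.5, the algorithm answers "high" with probability at most $0.36$ when $b=a$, and at least $0.64$ when $b=-a$. By Lemma 2.6, its stopped version answers "high" with probability at most $0.37$ when $b=-a$. So in that case it is stopped with probability at least $1/4$, and Lemma 2.7 gives
$$1+24\theta^2d(\ln N)\,q/K\ge q_0/4.$$
Here $q_0\ge256$, $\theta^2d=O(\Lambda^5)$ and $q_0=\Omega(d^2/\Lambda^{14})$. Hence $q=\Omega(Kd^2/\Lambda^{20})=\Omega(n^*/(\gamma^2\Lambda^{20}))$.

If (2) fails, then $\gamma^{-4}=O(\Lambda^{14})$, and a bound of $\Omega(1/\epsilon)$ suffices. Take $v_0=1/2$. The all-ones matrix is high, and setting $\lceil\epsilon n\rceil$ random rows to zero makes it low. Each query made on the all-ones matrix falls in those rows with probability at most $2\epsilon$, so $2\epsilon q\ge0.3$. □

## 3 GENERAL-SUM GAMES

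We now give the players separate loss matrices $M_1,M_2\in[0,1]^{n\times m}$, and a query returns both losses. We study two tasks. The first is to estimate the optimal diversified social cost, which is the benchmark for the price of anarchy in [3]:
$$\mathrm{opt}_{\epsilon,\delta}=\min_{P\in\mathcal P_\epsilon,\,Q\in\mathcal Q_\delta}\tfrac12\big(M_1(P,Q)+M_2(P,Q)\big).$$
The second is to find, with probability at least $2/3$, a *weak $\gamma$-equilibrium* [7]. This is a pair of mixed strategies, not necessarily diversified, from which neither player can gain more than $\gamma$ by switching to a diversified strategy.

### 3.1 One Submatrix Suffices

The proof of Lemma 2.1 needed only one optimal strategy for each player. Without the minimax theorem, the sample must be accurate against all diversified strategies at once.

**Lemma 3.1.** *If $M'$ consists of $k\ge2/\epsilon$ independent uniformly random rows of $M$, then*
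$$\mathbf E\sup_{Q\in\mathcal Q_\delta}|\phi(M'Q)-\phi(MQ)|=O\Big(\sqrt{\frac{\ell\ln^3k}{\epsilon k}}\Big).$$

*Proof.* By (1) and the law of large numbers, the left side tends to 0 as $k\to\infty$. It is therefore enough to prove the same bound between samples of sizes $k$ and $2k$, and then sum over $k,2k,4k,\dots$. So assume that $M$ has $2k$ rows arranged in pairs, and that $M'$ keeps one random row of each pair. Let $\sigma_i=1$ if row $i$ is kept, and $\sigma_i=-1$ otherwise.

For $\eta\in(0,1]$, the vectors $MQ$ with $Q\in\mathcal Q_\delta$ have an $\eta$-net in the maximum norm of size $\exp(O(\ell\ln k/\eta^2))$. We recall the argument (cf. [17]). Start from the uniform distribution $Q'$. While some row has $|M(i,Q)-M(i,Q')|>\eta$, multiply each $Q'(j)$ by $e^{\pm\eta M(i,j)}$, using the sign of that difference, and normalize. By Hoeffding's lemma, the relative entropy $RE(Q\|Q')$ falls by at least $7\eta^2/8$. It starts at no more than $\ell$, so there are at most $2\ell/\eta^2$ steps, each with $4k$ possibilities.

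Let $s=\min\{2k,\lceil8\epsilon k\rceil\}$, and let $t(z)$ be the $s$-th smallest entry of $z$. By Hoeffding's inequality, any fixed set of $s$ rows contains at least $\epsilon k$ kept rows, except with probability $e^{-\epsilon k}$. Take $\eta=C\sqrt{\ell\ln k/(\epsilon k)}$, which we may assume is at most 1. A union bound over the $\eta$-net shows that, except with probability $e^{-\epsilon k/2}$, every $z=MQ$ has at least $\epsilon k$ kept entries that are at most $t(z)+2\eta$.

The objective in (1) has slope at most 1. On this event, restricting it to $\tau\le t(z)$ therefore lowers $\phi(M'Q)$ by at most $2\eta$. The restriction does not change $\phi(MQ)$. Thus
$$\sup_Q|\phi(M'Q)-\phi(MQ)|\le2\eta+\frac1{2\epsilon k}\sup_{z,\tau}\Big|\sum_i\sigma_if_{z,\tau}(i)\Big|,$$
where $f_{z,\tau}(i)=(\min\{\tau,t(z)\}-z_i)_+$.

For every $(z,\tau)$, the vector $f_{z,\tau}$ has fewer than $s$ nonzero entries, and it is 2-Lipschitz in $(z,\tau)$ in the maximum norm. Round $(z,\tau)$ to nets of mesh $2^{-j}$ for $j=0,\dots,\lceil\log_2k\rceil$, and write $f_{z,\tau}$ as a telescoping sum. The $j$-th term has Euclidean norm $O(2^{-j}\sqrt s)$ and takes at most $\exp(O(4^j\ell\ln k))$ values. By Hoeffding's inequality, it contributes $O(\sqrt{s\ell\ln k})$ to the expected supremum. The remainder contributes $O(1)$. Summing over $j$ and using $s\le9\epsilon k$ gives the bound. □

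**Theorem 3.2.** *With $O(\Lambda^8/(\epsilon\delta\gamma^4))$ nonadaptive queries, one can estimate $\mathrm{opt}_{\epsilon,\delta}$ and find a weak $\gamma$-equilibrium.*

*Proof.* Sample $\lceil C\Lambda^4/(\epsilon\gamma^2)\rceil$ rows and $\lceil C\Lambda^4/(\delta\gamma^2)\rceil$ columns independently, and read the whole subgame. At these sizes, each use of Lemma 3.1, for rows or for columns, has error at most $\gamma/2$ with probability at least $0.98$. We use it four times.

With $M=(M_1+M_2)/2$, we have $\mathrm{opt}_{\epsilon,\delta}=\min_{Q\in\mathcal Q_\delta}\phi(MQ)$. Applying the lemma to the rows and then to the columns shows that the optimum of the subgame is within $\gamma$ of it.

The subgame has an exact equilibrium $(P,Q)$ subject to diversification [13]. Condition on the sampled columns, and apply the lemma to $M_1$ restricted to them. The row player's best diversified loss against $Q$ in the full game is then within $\gamma$ of its best diversified loss in the subgame, which is $M_1(P,Q)$. The same argument applies to the column player. □

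### 3.2 Lower Bounds

The zero-sum bound carries over to equilibria.

**Corollary 3.3.** *Let $n,m\ge1/\gamma^2$. Finding a weak $\gamma$-equilibrium requires $\Omega((n^*+m^*)/(\gamma^2\Lambda^{20}))-O(1/\gamma^2)$ queries.*

*Proof.* Let $(P,Q)$ be a weak $\gamma$-equilibrium of the game $(M,1-M)$. If $M$ is low, then $M(P,Q)\le v_0-2\gamma$. If $M$ is high, then $M(P,Q)\ge v_0+2\gamma$. Sampling $O(1/\gamma^2)$ entries from $P\times Q$ separates these cases with probability at least $0.99$. Apply Theorem 2.8. □

For the social optimum, the signal can be hidden among the rows and the columns simultaneously.

**Theorem 3.4.** *Let $n\ge1/(\epsilon\gamma^2)$ and $m\ge1/(\delta\gamma^2)$. Estimating $\mathrm{opt}_{\epsilon,\delta}$ requires $\Omega(1/(\epsilon\delta\gamma^4\Lambda^6))$ queries.*

*Proof.* Keep $d$ as before, and put
$$K=\max\{1,\lfloor\tfrac1{4\epsilon}\rfloor\},\quad K'=\max\{1,\lfloor\tfrac1{4\delta}\rfloor\},\quad N=KK'd^2,\quad\theta=C\sqrt{(\ln N)/d}.$$
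Define $\kappa$ and $q_0$ from these values. If (2) fails, then $\gamma^{-4}=O(\Lambda^6)$. In that case, hiding a random $\lceil\epsilon n\rceil\times\lceil\delta m\rceil$ block of zeros in an all-ones matrix gives the sufficient bound $\Omega(1/(\epsilon\delta))$. So assume (2), which makes $d$ large.

Take $Kd$ rows and $K'd$ columns, independently live with probabilities $1/K$ and $1/K'$ respectively, and give them independent uniform signs $\sigma$. Call an entry live if its row and column are both live. In the *noise* case, $A$ is a matrix of independent uniform signs. In the *planted* case, each live entry instead has mean $\theta\sigma_i\sigma_j$. Both players have loss $(1+A)/2$, and we copy actions evenly as before.

In the noise case, a diversified strategy puts total weight at most $16/d$ on the copies of any one action. It therefore induces a mixture of uniform distributions on sets of size $h=\lfloor d/16\rfloor$. Hoeffding's inequality and a union bound over at most $N^h$ pairs of sets give $\mathrm{opt}_{\epsilon,\delta}\ge\frac12-\sqrt{(\ln N)/h}$ with probability at least $0.99$.

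In the planted case, weight the live rows in proportion to $1+\sigma_i/4$, and the live columns in proportion to $1-\sigma_j/4$. With high probability, each side has at least $d/2$ live actions, and the weighted means of the signs are at least $1/5$ and at most $-1/5$. These strategies are then diversified, as in Lemma 2.5. Given the live sets and signs, $A(P,Q)$ has mean at most $-\theta/25$ and standard deviation $O(1/d)$. So $\mathrm{opt}_{\epsilon,\delta}\le\frac12-\theta/100$ with probability at least $0.99$. For large $C$, an estimator thus identifies each case with probability at least $0.65$.

Stop the algorithm before its $(q_0+1)$-th live entry, and let it answer "planted" if it is stopped. Given the live sets and coins, the likelihood ratio of a leaf, planted against noise, is $1+\sum_F\theta^{|F|}A_F$. The sum is over the nonempty sets of queried live entries in which every row and column has even degree. By Lemma 2.4(b) with $k_0=4$, the total variation distance is at most $3/32$.

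Under noise, the stopped algorithm therefore answers "planted" with probability at least $0.55$, so it is stopped with probability at least $0.2$. But under noise, the queries of the original algorithm are independent of the live sets. So $q$ queries contain at most $q/(KK')$ live entries in expectation. Hence $q\ge KK'q_0/5=\Omega(1/(\epsilon\delta\gamma^4\Lambda^6))$. □

## 4 CONCLUSION

Diversification makes the cost of evaluating a game independent of its size, but that cost grows as the fourth power of the inverse accuracy, even for adaptive algorithms. An $\epsilon$-diversified player behaves like one with about $1/(\epsilon\gamma^2)$ actions. The zero-sum value requires about $1/\gamma^2$ entries per effective action, while the social optimum requires essentially the whole effective matrix.

We have not determined the logarithmic factors, or the complexity when one player has fewer than $1/\gamma^2$ actions. For weak equilibria in general-sum games, the exponent of $\gamma$ is settled, but our bounds on the factor multiplying $\gamma^{-4}$ range from $1/\epsilon+1/\delta$ to $1/(\epsilon\delta)$.
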